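# Cube-Root Bounds on the Number of Matrix-Vector Products for Reconstructing Bounded Signals under Poisson or Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for photon-limited imaging access the sensing matrix through products with it and with its transpose. After $k$ products, the usual bounds on the objective error decay as $1/k$, or as $1/k^2$ when a Lipschitz constant is available. We show that, for signals with a known pixelwise upper bound, a randomized method attains $1/k^3$ up to logarithmic factors. The bound has three features. (1) It holds for every non-negative matrix and every non-negative closed convex penalty that is finite at the upper bound. (2) It covers the Anscombe residual, the Poisson likelihood and the exact Poisson-Gaussian likelihood, and involves no Lipschitz constant. (3) For the first two data terms it is optimal, up to logarithmic factors, among all randomized algorithms. The main tool is a proof that every non-negative matrix, whatever its rank or sparsity, can be learned to relative spectral error $\delta$ from $\tilde O(\delta^{-2})$ products. All bounds count products, not running time.

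## I. Introduction

A photon-counting imager with $N$ detectors observes a non-negative signal $x\in\mathbb R^m$ as

$$y\sim \mathrm{Poisson}(\Phi x)+\eta,\qquad \eta_i\sim\mathcal N(0,\sigma^2).$$

Optics forces $\Phi$ to be non-negative and flux-preserving, meaning that its column sums are at most one. In compressed sensing (CS), these constraints are known chiefly for the statistical loss they cause [2], [3].

Garg, Bohra, Gurumoorthy and Rajwade [1] proved error bounds for a convex estimator built on the variance-stabilized residual $\|\sqrt{y+c}-\sqrt{\Phi x+c}\|_2$. They emphasize tractability, and count the Lipschitz gradient of the squared residual as an advantage over the likelihood. They leave an analysis of the exact Poisson-Gaussian likelihood open.

We ask how tractable these estimators are. In large problems $\Phi$ is usually an operator, or a physical system that can only be probed [4]. A natural cost is then the number $k$ of products with $\Phi$ or $\Phi^T$. The EM algorithm and Bregman gradient methods have error $O(1/k)$ [5], [6]. Nesterov's acceleration gives $O(1/k^2)$ for smooth data terms [7], and this is optimal for least squares with general matrices [8], [9].

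The hard matrices in those lower bounds have entries of both signs. We prove that the physical constraints allow a better exponent. Our contributions are these:

1. Every non-negative matrix of norm at most one can be learned to spectral error $\delta$ from $\tilde O(\delta^{-2})$ products.
2. Over $0\le x\le w$, the penalized Anscombe, Poisson and exact Poisson-Gaussian objectives can be minimized to within $\varepsilon$ using $\tilde O((M/\varepsilon)^{1/3})$ products. Here $M$ combines the recorded counts, the flux of $w$ and the penalty at $w$.
3. For the Anscombe and Poisson objectives, every randomized algorithm needs $\tilde\Omega((M/\varepsilon)^{1/3})$ products in the worst case.

Section II fixes the model. Section III states the theorems, and Section IV applies them to specific estimators. Section V discusses earlier work, and Section VI contains the proofs.

## II. Preliminaries

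### A. Access to the Sensing Matrix

A *product* is one exact evaluation of $\Phi v$ or $\Phi^Tv$, where $v$ may depend on earlier answers. Computations that do not involve $\Phi$ are not counted. These include solving convex problems whose data are known explicitly. The entries of $\Phi$ are arbitrary non-negative reals.

We write $n=N+m$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Inequalities and square roots of vectors are entrywise, and $\preceq$ is the semidefinite order. Tildes hide logarithmic factors.

### B. Variance Stabilization Transforms and Likelihoods

For a detector with reading $y$ and mean $t$, we consider three losses:

$$\begin{aligned}
&\text{(L1)}\quad \ell(t)=t-y\log(t+c), && y\ge0,\ c\ge0,\\
&\text{(L2)}\quad \ell(t)=(\sqrt{y+c}-\sqrt{t+c})^2, && y\ge-c,\ c\ge0,\\
&\text{(L3)}\quad \ell(t)=-\log\sum_{r\ge0}\frac{e^{-t}t^r}{r!}e^{-(y-r)^2/(2\sigma^2)}, && y\in\mathbb R,\ \sigma>0.
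\end{aligned}$$

(L1) is the Poisson loss with background $c$. (L2) uses the Anscombe transform when $c=3/8$, and its generalization when $c=3/8+\sigma^2$. (L3) is the exact Poisson-Gaussian loss, shown to be convex in [10]. All three are mixtures of Poisson losses.

**Lemma 1:** For each of (L1)–(L3) there is a non-negative measure $\nu$ on $[0,\infty)$ such that, for $t>0$,

$$\ell'(t)=1-\int\frac{d\nu(s)}{t+s},\qquad -t\,\ell'(t)\le 2y_+. \tag{1}$$

## III. Theory

We first learn a coarse model of the matrix. We then use it to speed up problems with smooth data terms, and next remove the smoothness assumption. The last theorem is the lower bound.

### A. Theorem for Learning a Non-Negative Matrix

**Theorem 1:** Let $B\in\mathbb R^{N\times m}$ be entrywise non-negative with $\|B\|\le1$, and let $\delta,p\in(0,1)$. A randomized algorithm uses $O(\delta^{-2}\log^9(2n/p))$ products and returns $\tilde B$ such that $\|B-\tilde B\|\le\delta$ with probability at least $1-p$.

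**Remarks:**

1. The matrix may be dense and have many large singular values, so low-rank approximation cannot give this result. Some restriction on signs is necessary, since a random orthogonal matrix requires $\Omega(n)$ products.
2. All probes are non-negative. After $O(\log n)$ initial products they are non-adaptive, and decoding takes polynomial time.
3. Variance stabilization produces exactly such matrices. The Jacobian of $\sqrt x\mapsto\sqrt{\Phi x}$ is $\mathrm{diag}(\Phi x)^{-1/2}\,\Phi\,\mathrm{diag}(x)^{1/2}$. It is non-negative, and flux preservation bounds its norm by one.

### B. Theorem for Smooth Data Terms

Write $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$.

**Theorem 2:** Let $B$ be as in Theorem 1. Let $g$ be convex with a 1-Lipschitz gradient, let $f$ be closed, proper and convex, and let $\gamma,\tau,p\in(0,1)$. Let $z^\circ$ minimize

$$H(z)=g(Bz)+f(z)+\tfrac\gamma2\|z\|^2,$$

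and put $K=\gamma^{-1/3}\log^3(2n/p)$. Using $O(K\log(2K/\tau))$ products, one finds with probability at least $1-p$ a point $\hat z$ at which $H$ has a subgradient of norm at most $\tau\|z^\circ\|$. In that case, for every $z$,

$$H(\hat z)+D_g(Bz,B\hat z)\le H(z)+\frac{\tau^2}{2\gamma}\|z^\circ\|^2. \tag{2}$$

**Remarks:**

1. Accelerated gradient methods use about $\gamma^{-1/2}$ products here.
2. Take $g$ quadratic, $\gamma=\kappa^{-2}$ and $\tau=\gamma/4$, and apply iterative refinement. A non-negative linear system with singular values in $[1/\kappa,1]$ is then solved with $\tilde O(\kappa^{2/3})$ products. The bound for conjugate gradients on the normal equations is $\tilde O(\kappa)$.

### C. Key Theorem for Poisson and Poisson-Gaussian Reconstruction

**Theorem 3:** Let $\Phi\ge0$ be arbitrary and let $w>0$. Let each $\ell_i$ be one of (L1)–(L3) with reading $y_i$. Let $\mathrm{pen}$ be a closed convex function with values in $[0,\infty]$. Consider

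$$F(x)=\sum_{i=1}^N\ell_i((\Phi x)_i)+\mathrm{pen}(x),\qquad F^\star=\min_{0\le x\le w}F(x).$$

Assume $F(w)<\infty$, and define

$$M=2\|y_+\|_1+\|\Phi w\|_1+\mathrm{pen}(w).$$

For $0<\varepsilon<M$ and $0<p<1$, a randomized algorithm uses

$$O\!\left(\Big(\frac M\varepsilon\Big)^{1/3}\log^5\frac{2nM}{\varepsilon p}\right)$$

products and returns $0\le\hat x\le w$ such that $F(\hat x)\le F^\star+\varepsilon$ with probability at least $1-p$.

**Remarks:**

1. Equivalently, the error after $k$ products is $\tilde O(M/k^3)$.
2. Given the readings, the bound does not depend on $c$ or $\sigma$, and $\Phi x$ may be arbitrarily close to zero. The likelihoods thus have the same guarantee as the Anscombe residual.
3. The penalty may be non-smooth and non-separable. It may encode convex constraints that $w$ satisfies.
4. The upper bound $w$ is a real restriction. For a few very bright pixels at unknown locations, $M$ can greatly exceed the number of recorded photons.

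### D. Theorem for the Lower Bound

**Theorem 4:** There is an absolute constant $c_0>0$ with the following property. Fix the loss (L1) with $c=0$, or (L2) with any $c\ge0$, and let $\mathrm{pen}=0$. For every $k\ge2$ there exist $N=m=O(k\log k)$, integer readings $y$ and a constant vector $w$ such that the following holds. Every randomized algorithm using at most $k$ products has, for some doubly stochastic $\Phi$ with entries at most $2/N$,

$$P\left(F(\hat x)-F^\star\ge\frac{c_0M}{k^3\log^5k}\right)\ge\frac12 .$$

**Remarks:**

1. Nothing is assumed about how the algorithm forms its queries or its output $\hat x\in[0,w]$.
2. The hard matrices consist of a constant plus a scaled random matrix, like the sensing matrices of [1], [2].
3. The exponent in Theorem 1 is also optimal. A cost of $\tilde O(\delta^{-a})$ with $a<2$ would give the exponent $a/(2+2a)<1/3$ in Theorem 3.

## IV. Results for Specific Estimators

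The results in this section are corollaries; we report no numerical experiments. Let $\Phi$ be flux-preserving, let $I$ be the signal intensity, and take $w=(\kappa I/m)\mathbf 1$. Thus $\kappa$ bounds the peak-to-mean ratio.

*Sparsity in an orthonormal basis:* The programs (P4), (P5) and (PG5) of [1] use $\mathrm{pen}(x)=\rho\|\Psi^Tx\|_1$. Add the constraint $x\le w$. For every orthonormal $\Psi$ we have $\|\Psi^Tw\|_1\le\sqrt m\|w\|=\kappa I$, so

$$M\le2\|y_+\|_1+(1+\rho)\kappa I .$$

A non-negative signal with $s_0$ non-zero coefficients in the one-dimensional DCT basis is feasible with $\kappa=2s_0$, because the basis entries have magnitude at most $\sqrt{2/m}$.

*Total variation:* This penalty vanishes at $w$. Hence $M\le2\|y_+\|_1+\kappa I$ for every regularization weight and every flux-preserving blur or tomographic operator.

*A constraint on the residual:* Suppose we minimize a seminorm that vanishes at $w$ over $0\le x\le w$, subject to a feasible bound $r^2$ on the squared Anscombe residual. Take $\mathrm{pen}$ to be the indicator of a level set of the seminorm, and bisect on the level. Each level at or above the optimum yields a squared residual of at most $r^2+\varepsilon$, which one product verifies. The statistical choice in [1] has $r^2$ of order $N$. If $\varepsilon$ is of that order and $\|y_+\|_1=O(I)$, each bisection step costs $\tilde O(1+(\kappa I/N)^{1/3})$ products.

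## V. Conclusion, Comparisons to Prior Art and Future Work

*Contributions:* Up to logarithmic factors, we have determined how many products are needed to minimize the Anscombe and Poisson objectives over bounded signals. The upper bound also holds for the exact Poisson-Gaussian likelihood. The constants are large and the subproblems are expensive, so we do not claim a practical speed-up.

*Comparisons:* Table I summarizes the standard guarantees; see [11] for a recent survey and [12] for a recent Bregman method. Accelerated Bregman methods can certify a $1/k^2$ rate after a run [13], but relative smoothness alone does not permit acceleration [14], [15].

**Table I.** Objective error after $k$ products, ignoring logarithms.

| Feature | This paper | EM [5] | Bregman gradient [6] | Accelerated gradient [7] |
|---|---|---|---|---|
| Rate | $1/k^3$ | $1/k$ | $1/k$ | $1/k^2$ |
| Needs a Lipschitz gradient | No | No | No | Yes |
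| Needs a bound $x\le w$ | Yes | No | No | No |
| Randomized | Yes | No | No | No |
| Subproblems contain a model of $\Phi$ | Yes | No | No | No |

The closest work also beats the classical rates by learning part of the matrix. Liu et al. [16] do so for Hessians of bounded trace. Karmarkar, O'Carroll and Sidford [17] do so for matrix games, where Kornowski and Shamir [18] proved lower bounds for deterministic algorithms. The idea of balancing model quality against iteration count comes from this line of work. Its models have low rank and rely on a trace or Frobenius bound. A flux-preserving operator, such as a local blur, has no such dimension-free bound.

Non-negative matrices have sparse spectral approximations when entries can be sampled independently, in the manner of [19]. Products do not directly provide such samples, because every row sees the same probe. The methods we know for recovering a matrix from products assume low rank or hierarchical structure [20], [21], or sparsity. Theorem 1 combines the Count-Min sketch [22], subsampling at geometric rates [23], and repeated halving with ridge regression [24]. The new step is to run these on both sides of the matrix and to use the increments of one family of sketches to complete the other.

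The iteration in Theorem 2 is Tseng's [25]. Theorem 4 follows Braverman, Hazan, Simchowitz and Woodworth [9] in exploiting the smallest singular value of a random matrix. We add a determinant weighting that handles queries from both sides.

*Future Work:* Open questions include (1) whether the exponent $3$ survives without the bound $x\le w$, (2) how Theorem 1 changes when the probes themselves carry shot noise, and (3) whether the saving in products can become a saving in time.

## VI. Proofs

### A. Proof of Lemma 1

For (L1), take $\nu=y\delta_c$; the inequality is immediate.

For (L2), take $d\nu=\pi^{-1}\sqrt{y+c}\,(s-c)^{-1/2}ds$ on $(c,\infty)$. If $t\ge y$, then $\ell'(t)\ge0$. If $t<y$, then $-t\ell'(t)\le t\sqrt{(y+c)/(t+c)}\le y$.

For (L3), up to an additive constant,

$$\ell(t)=t-\log E(te^{y/\sigma^2}),\qquad E(z)=\sum_{r\ge0}e^{-r^2/(2\sigma^2)}\frac{z^r}{r!}.$$

By a theorem of Laguerre, $\sum_rQ^{r^2}z^r/r!$ has only real zeros when $0<Q<1$ [26]. The zeros of $E$ are therefore negative. Since $E$ has order zero, Hadamard's theorem gives $E(z)=\prod_j(1+z/z_j)$ with $z_j>0$. Take $\nu$ to be the counting measure on the points $z_je^{-y/\sigma^2}$.

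For the inequality, normalize the summands in (L3) to probabilities $\pi_r$. Then $-t\ell'(t)=\sum_r r\pi_r-t$. For $r\ge1$ with $r\ge y+\frac12$ we have $r\pi_r\le t\pi_{r-1}$. For $1\le r<y+\frac12$ we have $r\le2y$. Summing gives the claim. $\square$

### B. Proof of Theorem 1

**1) Reduction to bounded row and column sums.** Put

$$\mathcal S=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \xi=\sum_{r=0}^{\lceil\log_2n\rceil}(\mathcal S/2)^r\mathbf 1 .$$

Computing $\xi$ takes $O(\log n)$ products. We have $\xi\ge\mathbf 1$ and $\|\xi\|^2\le4n$. Also $\mathcal S\xi\le2\xi$, because the first omitted term of the sum has norm at most one.

Replace the row or column with index $i$ by $n_i=\lceil\xi_i^2\rceil$ copies, each scaled by $n_i^{-1/2}$. The result is $UBV^T$ for known non-negative isometries $U,V$. Its row sums are

$$\sum_jB_{ij}\sqrt{n_j/n_i}\le\sqrt2\,(\mathcal S\xi)_i/\xi_i<3,$$

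and the same holds for its columns.

Thus $A=UBV^T/3$ has row and column sums at most one, and has $n'\le5n$ rows and columns in total. A product with $A$ costs one product with $B$. It suffices to find $\tilde A$ with $\|A-\tilde A\|\le\delta/3$, and to return $3U^T\tilde AV$.

**2) The probes.** Set

$$J=\lceil\log_2(8n'/p)\rceil,\quad q=\lceil336^2J^7/\delta^2\rceil,\quad \lambda=64J^3/q,\quad \theta_a=2^{-a}/q .$$

Let $S_0$ be the set of columns and $T_0$ the set of rows. Form $S_{a+1}$ from $S_a$, and $T_{a+1}$ from $T_a$, by keeping each element independently with probability $1/2$. Then $S_J=T_J=\emptyset$, except with probability $n'2^{-J}$.

Except with probability $(J+1)n'e^{-q/3}$, we also have, for all $i,j$ and $a\le J$,

$$\sum_{j'\in S_a}\min(A_{ij'},\theta_a)\le2^{1-a},\qquad \sum_{i'\in T_a}\min(A_{i'j},\theta_a)\le2^{1-a}. \tag{3}$$

This is Chernoff's bound, since each sum has mean at most $2^{-a}$ and independent terms in $[0,\theta_a]$.

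For each $b\le J$, hash $S_b$ uniformly into $4q$ buckets and multiply $A$ by the indicator of each bucket. Repeat this $4J$ times independently. For $j\in S_b$, let $\hat A_{ij}$ be the smallest response of row $i$ to a bucket containing $j$. Put $(P_b)_{ij}=(\hat A_{ij}-\theta_b)_+$.

Each response is at least $A_{ij}$. If it exceeds $A_{ij}+\theta_b$, then the other entries in the bucket, truncated at $\theta_b$, sum to at least $\theta_b$. Given (3), that sum has mean at most $\theta_b/2$. So this happens with probability at most $1/2$ in each repetition.

Define $Q_a$ on the rows $T_a$ in the same way, using $A^T$. Except with probability $2(J+1)n'^2\,2^{-4J}$,

$$\begin{aligned}
0\le A_{ij}-(P_b)_{ij}&\le\min(A_{ij},\theta_b)\quad (j\in S_b),\\
0\le A_{ij}-(Q_a)_{ij}&\le\min(A_{ij},\theta_a)\quad (i\in T_a).
\end{aligned}\tag{4}$$

This step uses $O(J^2q)$ products, and no others are needed.

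**3) Halving.** Let $R$ be a fixed matrix with at most $n'$ rows $r_i^T$, each of squared norm at most $8/q$. Form $R'$ by keeping each row with probability $1/2$ and multiplying by $\sqrt2$. Put $\mu=(1-1/J)^{-1/2}$, so that $\mu^J\le2$. We claim that, except with probability $n'e^{-4J}$,

$$R^TR+\lambda\,\mathrm{Id}\preceq\mu^2\,(R'^TR'+\lambda\,\mathrm{Id}). \tag{5}$$

We use the following bound [27]. For symmetric $D\times D$ matrices $X_i$ and independent uniform signs $\epsilon_i$,

$$P\Big(\lambda_{\min}\Big(\sum_i\epsilon_iX_i\Big)\le-t\Big)\le D\exp\Big(-\frac{t^2}{2\|\sum_iX_i^2\|}\Big).$$

Here $R'^TR'-R^TR=\sum_i\epsilon_ir_ir_i^T$. Take $X_i=v_iv_i^T$ with $v_i=(R^TR+\lambda\,\mathrm{Id})^{-1/2}r_i$. These vectors span at most $n'$ dimensions, and $\|\sum_iX_i^2\|\le8/(q\lambda)=1/(8J^3)$. The choice $t=1/J$ gives (5).

**4) A known matrix that dominates the unknown residual.** Fix $b<J$. Let $C_{a,b}=P_b$ for $a\le b$, and $C_{a,b}=Q_a$ for $a>b$. Define

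$$\begin{aligned}
R_{a,b}&=2^{(a+b)/2}\,(A-C_{a,b})_{T_a\times S_b},\\
\Delta_{a,b}&=2^{(a+1+b)/2}\,(C_{a+1,b}-C_{a,b})_{T_{a+1}\times S_b}.
\end{aligned}$$

By (3) and (4), each row of $R_{a,b}$ has squared norm at most

$$2^{a+b}\,\theta_{\max(a,b)}\,2^{1-b}\le2/q .$$

The matrix $R_{a,b}$ is independent of the coin flips that select $T_{a+1}$ from $T_a$. Halving its rows with those flips gives $R_{a+1,b}+\Delta_{a,b}$. Applying (5) conditionally on $R_{a,b}$, we obtain for all $v$

$$\|R_{a,b}v\|\le\mu\big(\|R_{a+1,b}v\|+\|\Delta_{a,b}v\|+\sqrt\lambda\,\|v\|\big).$$

Stack the matrices $\Delta_{a,b}$, $a<J$, vertically into a matrix $G_b$, which the algorithm knows. Since $R_{J,b}$ has no rows, iteration gives

$$\|R_{0,b}v\|\le2J\big(\|G_bv\|+\sqrt\lambda\,\|v\|\big)\qquad\text{for all }v\in\mathbb R^{S_b}. \tag{6}$$

We also need the columns of $G_b$ to be short. For $a<b$ we have $\Delta_{a,b}=0$. For $a\ge b$, (4) gives

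$$|(C_{a+1,b}-C_{a,b})_{ij}|\le\min(A_{ij},\theta_a)\le2\min(A_{ij},\theta_{a+1}).$$

By (3), each column of $\Delta_{a,b}$ then has squared norm at most $2^{a+1+b}\theta_a2^{1-a}=4\cdot2^{b-a}/q$. Summing over $a\ge b$, each column of $G_b$ has squared norm at most $8/q$.

**5) The estimate.** The matrix $G_b$ is independent of the flips that select $S_{b+1}$ from $S_b$. Let $G_b'$ be $\sqrt2$ times its restriction to the columns $S_{b+1}$, and define

$$W_b=G_b'G_b'^T+\lambda\,\mathrm{Id},\qquad Y_b=G_b'^TW_b^{-1}G_b .$$

Applied to $G_b^T$, (5) gives $\|W_b^{-1/2}G_b\|\le\mu$. Hence

$$\|Y_b\|\le\mu,\qquad \|G_b-G_b'Y_b\|=\lambda\|W_b^{-1}G_b\|\le\mu\sqrt\lambda. \tag{7}$$

For an input $h$, set $h_0=h$ and $h_{b+1}=Y_bh_b\in\mathbb R^{S_{b+1}}$. Extending vectors by zero, put $v_b=h_b-\sqrt2\,h_{b+1}$. Since $S_J$ is empty, $h=\sum_{b<J}2^{b/2}v_b$. Define the linear map

$$\tilde Ah=\sum_{b<J}2^{b/2}P_bv_b .$$

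By (7), $\|h_b\|\le\mu^b\|h\|$. Therefore $\|v_b\|\le5\|h\|$, and

$$\|G_bv_b\|=\|(G_b-G_b'Y_b)h_b\|\le2\sqrt\lambda\,\|h\| .$$

Finally, $(A-\tilde A)h=\sum_{b<J}R_{0,b}v_b$. So (6) yields

$$\|A-\tilde A\|\le14J^2\sqrt\lambda=112\,J^{7/2}/\sqrt q\le\delta/3 .$$

**6) Probability.** We used (5) at most $J^2+J$ times. Each use conditions only on the matrix being halved, whose norm hypothesis holds whenever (3) and (4) do. The three failure probabilities in step 2, and the total failure probability of (5), are each at most $p/8$. $\square$

### C. Proof of Theorem 2

Put $\delta=K\sqrt\gamma$. Theorem 1 gives $\tilde B$ with $\|B-\tilde B\|\le\delta$ at a cost of $O(K)$ products. If $\delta\ge1$, take $\tilde B=0$ instead.

For $\zeta=(\sqrt\gamma z,v)$, define

$$\mathcal T_B\zeta=\Big(\gamma^{-1/2}\big(\partial f(z)+\gamma z+B^Tv\big),\ \partial g^*(v)-Bz\Big).$$

The conjugate $g^*$ is 1-strongly convex, so $\mathcal T_B$ is maximal monotone and 1-strongly monotone. Its zero is $\zeta^\circ=(\sqrt\gamma z^\circ,\nabla g(Bz^\circ))$. Moreover $\mathcal T_B=\mathcal T_{\tilde B}+\mathcal E$, where $\mathcal E$ is linear with norm at most $K$. Applying $\mathcal E$ costs two products.

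Start from $(0,\nabla g(0))$, whose squared distance from $\zeta^\circ$ is at most $2\|z^\circ\|^2$. With $\eta=1/(4K)$, iterate

$$\zeta'=(\mathrm{Id}+\eta\mathcal T_{\tilde B})^{-1}(\zeta-\eta\mathcal E\zeta),\qquad \zeta^+=\zeta'-\eta\mathcal E(\zeta'-\zeta).$$

The resolvent uses no products. By construction, $\zeta-\zeta^+\in\eta\mathcal T_B\zeta'$. Strong monotonicity gives

$$\begin{aligned}
\|\zeta-\zeta^\circ\|^2-\|\zeta^+-\zeta^\circ\|^2
&=2\langle\zeta-\zeta^+,\zeta'-\zeta^\circ\rangle+\|\zeta-\zeta'\|^2-\|\zeta^+-\zeta'\|^2\\
&\ge2\eta\|\zeta'-\zeta^\circ\|^2+\tfrac{15}{16}\|\zeta-\zeta'\|^2\\
&\ge\eta\|\zeta-\zeta^\circ\|^2 .
\end{aligned}$$

After $O(K\log(2K/\tau))$ iterations, the vector $(r_1,r_2)=(\zeta-\zeta^+)/\eta$ therefore satisfies $\|r_1\|+\|r_2\|\le\tau\|z^\circ\|$.

Write $\zeta'=(\sqrt\gamma\hat z,\hat v)$. The inclusion $(r_1,r_2)\in\mathcal T_B\zeta'$ gives $\hat v=\nabla g(B\hat z+r_2)$ and

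$$e:=\sqrt\gamma\,r_1+B^T\big(\nabla g(B\hat z)-\hat v\big)\in\partial H(\hat z),\qquad \|e\|\le\|r_1\|+\|r_2\| .$$

By convexity of $f$,

$$H(z)\ge H(\hat z)+D_g(Bz,B\hat z)+\langle e,z-\hat z\rangle+\tfrac\gamma2\|z-\hat z\|^2 .$$

The last two terms sum to at least $-\|e\|^2/(2\gamma)$, which proves (2). $\square$

### D. Proof of Theorem 3

Let $\beta=\Phi w$, and discard the zero rows of $\Phi$, so that $\beta>0$. Let $x^\star$ be a minimizer and put $t^\star=\Phi x^\star$. We write $\int\cdot\,d\nu$ for $\sum_i\int\cdot\,d\nu_i(s)$, with $\nu_i$ from Lemma 1. Set $\alpha=\varepsilon/(11M)$ and $\gamma=\alpha/20$.

**1) Two consequences of optimality.** The derivative of $F$ at $x^\star$ towards $w$ is non-negative. Since $\mathrm{pen}$ is convex and non-negative, this gives

$$\sum_i\ell_i'(t_i^\star)(\beta_i-t_i^\star)+\mathrm{pen}(w)\ge0,$$

with one-sided derivatives at zero. In particular, these derivatives are finite. By (1),

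$$\int\frac{\beta_i}{t_i^\star+s}\,d\nu=\sum_i\beta_i\big(1-\ell_i'(t_i^\star)\big)\le M. \tag{8}$$

Also $F(w)-F^\star\le M$, because $\ell_i'\le1$.

**2) The potential.** For $x>0$, define

$$\varrho_x=\frac{t_i^\star+s}{(\Phi x)_i+s},\qquad \mathcal U(x)=\int\varrho_x\,\mathbf 1\{\varrho_x>8\}\,d\nu,$$

and put $\Xi(x)=F(x)-F^\star+\mathcal U(x)/5$. The term $\mathcal U$ measures the detectors that $x$ leaves much too dark. It is non-increasing in $x$, and $\mathcal U(w)=0$. Thus $\Xi(w)\le M$.

The algorithm starts at $\bar x=w$ and works in stages, always keeping $\alpha w\le\bar x\le w$.

**3) The metric of a stage.** Put $\bar t=\Phi\bar x$, and define

$$d_i=\ell_i''(\bar t_i/2)+\frac1{\beta_i},\qquad \omega_j=\sum_i\Phi_{ij}\beta_id_i+\frac M{\|w\|_1}.$$

By Cauchy–Schwarz, $(\Phi h)_i^2\le\beta_i\sum_j\Phi_{ij}h_j^2/w_j$. Hence the non-negative matrix

$$B=\mathrm{diag}(\sqrt d)\,\Phi\,\mathrm{diag}(\sqrt{w/\omega})$$

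has norm at most one.

Let $\Omega=\langle\omega,x^\star+\bar x\rangle$. By (1), $\ell_i''(\bar t_i/2)\le4\int(\bar t_i+s)^{-2}d\nu_i$, so

$$\Omega\le4M+4\int\frac{\beta_i}{\bar t_i+s}\,(\varrho_{\bar x}+1)\,d\nu .$$

Where $\varrho_{\bar x}\le8$, the integrand is at most $72\beta_i/(t_i^\star+s)$. Elsewhere it is at most $9\varrho_{\bar x}/(8\alpha)$, because $\bar t\ge\alpha\beta$. With (8), this gives

$$\Omega\le292M+5\,\mathcal U(\bar x)/\alpha. \tag{9}$$

**4) The step.** Use the variable $z=\sqrt{\omega/w}\,(x-\bar x)$, taken entrywise. Let $f(z)=\mathrm{pen}(x)$ on $\bar x/2\le x\le w$, and $f=\infty$ elsewhere. Continue $\ell_i$ below $\bar t_i/2$ by its tangent line, and set

$$g(v)=\sum_i\ell_i\big(\bar t_i+v_i/\sqrt{d_i}\big).$$

Since $\ell_i''$ is non-increasing, $\nabla g$ is 1-Lipschitz. On the domain of $f$, we have $g(Bz)+f(z)=F(x)$ and $\|z\|^2\le\langle\omega,w\rangle\le\Omega/\alpha$.

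Apply Theorem 2 with $\tau=\gamma\sqrt\alpha/2$, and let $\tilde x$ correspond to its output. Compare it with the feasible point $x'=(\bar x+x^\star)/2$. Since $|x^\star-\bar x|\le\min(w,\,x^\star+\bar x)$, this point has $\|z'\|^2\le\Omega/4$. By (1) and (2),

$$F(\tilde x)+\int(r-1-\log r)\,d\nu\le F(x')+\frac{\gamma\Omega}4,\qquad r=\frac{(\Phi x')_i+s}{(\Phi\tilde x)_i+s}.$$

Now $r\ge\varrho_{\tilde x}/2$, and $r-1-\log r\ge2r/5$ for $r\ge4$. The integral is therefore at least $\mathcal U(\tilde x)/5$. Convexity and (9) give

$$\Xi(\tilde x)\le\tfrac12\big(F(\bar x)-F^\star\big)+4\alpha M+\tfrac1{16}\,\mathcal U(\bar x)\le\tfrac12\,\Xi(\bar x)+4\alpha M .$$

**5) Iteration.** Start the next stage at $(1-\alpha)\tilde x+\alpha w$. Compared with $\tilde x$, this does not increase $\mathcal U$, and it increases $F$ by at most $\alpha M$. Each stage thus replaces $\Xi$ by at most $\Xi/2+5\alpha M$. After $\lceil\log_2(1/\alpha)\rceil$ stages, $\Xi\le11\alpha M=\varepsilon$.

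Divide $p$ equally among the stages. Each stage costs $O(\alpha^{-1/3}\log^4(n/(\alpha p)))$ products, which gives the stated total. $\square$

### E. Proof of Theorem 4

**1) The random matrix.** Let $d=\lceil C_1k\log k\rceil$, with $C_1$ a large absolute constant. Draw $G\in\mathbb R^{d\times d}$ from the standard Gaussian law reweighted by $\det(G)^2$. This law is invariant under rotations on either side. The Wishart density shows that $G^TG$ and $GG^T$ are Wishart with $d+2$ degrees of freedom.

Let $\varsigma$ be the least singular value of $G$, with left singular vector $u$. For a large absolute constant $C$ and $\Lambda=C\sqrt{\log d}$, each of the following has probability at least $0.95$:

$$\max_{i,j}|G_{ij}|\le\Lambda,\quad \|G^{-1}e_1\|_\infty\le\frac\Lambda{\sqrt d},\quad |u_1|\ge\frac1{C\sqrt d},\quad \varsigma^2\le\frac Cd. \tag{10}$$

We verify these in order, using standard Wishart facts [28].

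- Given the other entries, $\det G$ is affine in $G_{ij}$. By Cauchy–Schwarz, the density of $G_{ij}$ at $t$ is at most $1+t^2$ times the normal density.
- The vector $G^{-1}e_1$ has a uniform direction, and its squared length is distributed as $1/\chi_3^2$.
- The vector $u$ is uniform on the sphere, up to sign.
- Represent $W=G^TG$ as the Gram matrix of a $(d+2)\times d$ Gaussian matrix, and regress the first column on the others. Then $W^{-1}e_1=(1,-b)/\chi$, with $\chi\sim\chi_3^2$ and $\|b\|^2\sim\chi_{d-1}^2/\chi_4^2$. Hence $\varsigma^{-2}\ge(W^{-2})_{11}/(W^{-1})_{11}=(1+\|b\|^2)/\chi$.

**2) What adaptive queries reveal.** Fix the random seed of an algorithm that makes at most $k+1$ products with $G$ or $G^T$. We may assume that its right queries are orthonormal, and likewise its left queries. Let $V$ and $U$ be their respective spans, and let $\Pi$ denote orthogonal projection. We claim that, at the end,

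$$\mathbb E\|\Pi_VG^{-1}\|_F^2\le k+1. \tag{11}$$

Track the block $\Pi_{V^\perp}G^{-1}\Pi_{U^\perp}$ as the spans grow. A new right query $v$ removes one row from it, of squared norm $Z=\|\Pi_{U^\perp}G^{-T}v\|^2$.

Put $a=\mathrm{adj}(G)^Tv$. This vector depends only on the restriction of $G$ to $v^\perp$, and

$$\det G=\langle a,Gv\rangle,\qquad \det(G)^2Z=\|\Pi_{U^\perp}a\|^2 .$$

Under the *unweighted* Gaussian law, condition on the past answers and on that restriction. Then $\Pi_UGv$ is known, while $\Pi_{U^\perp}Gv$ is standard Gaussian on $U^\perp$. The conditional mean of $\det(G)^2$ is therefore at least $\|\Pi_{U^\perp}a\|^2$. It follows that $\mathbb EZ\le1$ under the weighted law.

In the same way, a left query removes a column of expected squared norm at most one. The removed pieces are mutually orthogonal, and they contain all of $\Pi_VG^{-1}$. This proves (11).

**3) The instance.** Let $E=\mathbf{11}^T$ be of size $d\times d$, and set

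$$\Phi=\frac1{2d}\begin{pmatrix}E+G/\Lambda&E-G/\Lambda\\E-G/\Lambda&E+G/\Lambda\end{pmatrix}.$$

Under (10), this matrix is doubly stochastic with entries at most $1/d=2/N$. A product with $\Phi$ or $\Phi^T$ can be simulated by one product with $G$ or $G^T$. If $\Phi$ is not admissible, extend the algorithm arbitrarily, keeping its query limit and its output range.

Choose positive integers $Y\ge c$ and $\tau$ such that $\frac12\le\tau\Lambda^2\sqrt d/Y\le1$. Put

$$y=(Y\mathbf 1+\tau e_1,\ Y\mathbf 1-\tau e_1),\qquad w=2Y\mathbf 1,$$

so that $M=8dY$. Under (10), the vector $h^\star=d\Lambda\tau G^{-1}e_1$ satisfies $\|h^\star\|_\infty\le Y$. Hence $x^\star=(Y\mathbf 1+h^\star,\,Y\mathbf 1-h^\star)$ is feasible, and $\Phi x^\star=y$.

Both losses are minimized at $t=y_i$ and satisfy $\ell_i''\ge1/(15Y)$ on $(0,2Y]$. Write the output as $\hat x=(\hat x_1,\hat x_2)$, and put $\hat h=(\hat x_1-\hat x_2)/2$. Then

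$$F(\hat x)-F^\star\ge\frac{\|\Phi\hat x-y\|^2}{30Y}\ge\frac1{15Y}\Big\|\frac{G\hat h}{d\Lambda}-\tau e_1\Big\|^2. \tag{12}$$

**4) The residual.** Treat $\hat h$ as one more right query, so that $\hat h\in V$. By (11) and Markov's inequality, with probability at least $3/4$ we have both (10) and $\|\Pi_VG^{-1}\|_F^2\le20(k+1)$.

Since $G^Tu=\varsigma^2G^{-1}u$ and $\|\hat h\|\le Y\sqrt d$, on this event

$$\frac{|\langle u,G\hat h\rangle|}{d\Lambda}\le\frac{CY\sqrt{20(k+1)}}{d^{3/2}\Lambda},\qquad \tau|u_1|\ge\frac Y{2C\Lambda^2d}.$$

For large $C_1$, the first bound is at most half of the second. Projecting the vector in (12) onto $u$ gives

$$F(\hat x)-F^\star\ge\frac Y{240\,C^2\Lambda^4d^2}\ge\frac{c_0M}{k^3\log^5k}.$$

The event includes admissibility of $\Phi$, and it has probability at least $3/4$ for every seed. Averaging over seeds, some admissible $\Phi$ forces this error with probability at least $1/2$. $\square$
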